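# How smooth can the decoder of a POD-DL-ROM be? A sharp threshold in terms of the latent and POD dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error analysis of POD-DL-ROMs by Brivio, Fresca, Franco and Manzoni assumes that the manifold of POD coefficients is reproduced exactly by an autoencoder with a very smooth decoder. We determine how much of this smoothness follows from Lipschitz dependence on time and parameters. Let $d=p+1$ be the number of inputs, $n$ the latent dimension and $N$ the POD dimension, with $2d+1\le n<N$. We prove that the critical regularity is
$$s_*=\frac nd-\frac{N-n}{N-d}.$$
For $s<s_*$, every Lipschitz problem has an exact autoencoder with a continuous encoder and a $C^s$ decoder. For $s>s_*$, one explicit problem has none. In particular, for an integer $s\ge2$ and $N>sd^2$, the smallest latent dimension that always permits a $C^s$ decoder is exactly $(s+1)(p+1)$. If no encoder is required, the critical regularity rises to $n/d$.

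**Keywords** Reduced order modeling, autoencoders, latent dimension, Hölder embeddings, critical values

## 1 Introduction

A POD-DL-ROM compresses the solutions of a parametrized PDE twice. Proper orthogonal decomposition (POD) replaces each solution by $N$ coefficients, and an autoencoder replaces these by $n$ latent coordinates. A reduced network then learns the latent coordinates as functions of the time and of $p$ parameters.

Brivio, Fresca, Franco and Manzoni [3, Theorem 3.3] show that accuracy $\varepsilon$ can be reached with a decoder having $O(N\varepsilon^{-n/(s-1)}\log\varepsilon^{-1})$ weights. They assume that the parameter-to-solution map is Lipschitz. They also make a *perfect embedding assumption*: the POD coefficients are reproduced exactly by an autoencoder whose decoder is of class $C^s$. Their estimate improves as $s$ grows, while $n\le 2p+3$ is chosen by a topological argument that provides only continuity.

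We ask how large $s$ can always be taken, for given $p$, $n$ and $N$. With $d=p+1$ and $2d+1\le n<N$, the threshold is
$$s_*=\frac{N(n-d)}{d(N-d)}=\frac nd-\frac{N-n}{N-d}.\tag{1}$$
Thus a Lipschitz problem can have a decoder much smoother than the problem itself. The smoothness available depends on both stages of the compression.

### 1.1 Literature review and existing results

The closest results that we know are the following.

(i) Franco, Manzoni and Zunino [7, Theorems 2 and 3] obtain an exact autoencoder for $n\ge2d+1$ from the Menger–Nöbeling theorem. Both maps are only continuous.

(ii) On a compact subset of $\mathbb R^N$ of upper box dimension $D<n/2$, almost every linear map to $\mathbb R^n$ has a Hölder inverse of any exponent below $1-2D/n$ [11]. For later work on Hölder embeddings, see [12, 13]. Smooth decoders call for exponents larger than one.

(iii) Hajłasz [10] combines Assouad's embedding theorem with Whitney extension to construct smooth functions that are nonconstant on a connected critical set. Our decoders use the same extension mechanism. Assouad's theorem alone gives no compression here. A bi-Lipschitz copy of $(K,|\cdot|^{1/s})$ needs at least $s$ times the Assouad dimension of $K$, and that dimension can be $N$ for a Lipschitz image of $[0,1]^d$.

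(iv) Extending work of Kolmogorov and Barzdin, Gromov and Guth [9] embed a bounded-degree $k$-complex with $V$ simplices, with unit thickness, in a ball of radius $V^{1/(n-k)+o(1)}$ in $\mathbb R^n$, for $n\ge2k+1$. The exponent is sharp [9, 6]. We borrow their two-scale general position argument and their use of grid skeleta as obstructions. Their theorem treats a single scale and has no ambient dimension $N$.

### 1.2 Overall idea and paper structure

For the obstruction, we insert fine grid skeleta everywhere in a Lipschitz image. Near a point where the decoder has maximal rank, the encoder must send many grid points into one slice on which the decoder is critical. The following theorem limits their number.

**Theorem (Yomdin [17]; see also [18, Chapter 9]).** *Let $s>1$, and let $g$ be a $C^s$ map from a closed cube in $\mathbb R^\ell$ to $\mathbb R^N$. For $0<\delta\le1$, the set $g(\{Dg=0\})$ is covered by $C\delta^{-\ell/s}$ balls of radius $\delta$. The constant depends only on $\ell,N,s$, the size of the cube and a bound on the $C^s$ norm.*

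For the positive result, we construct an encoder that strongly expands small distances, and then extend its inverse.

**Theorem (Whitney; [16, Chapter VI, Theorem 4], for a jet with zero derivatives).** *Let $E\subset\mathbb R^n$ be compact and $\sigma>s\ge1$. Every $G:E\to\mathbb R^N$ with $|G(y)-G(y')|\le C|y-y'|^\sigma$ extends to a $C^s$ map on $\mathbb R^n$ with bounded derivatives.*

The encoder is built by successive refinements. To resolve $B$ cells inside a larger one, we first refine the latent scale by $B^{1/N}$ and spread the cells in all $n$ directions. About $B^{1-n/N}$ cells then meet each latent cube. Separating them costs a further factor $B^{(1-n/N)/(n-d)}$, and the product of the two factors is $B^{1/(ds_*)}$.

The main difficulty is that earlier separations are arbitrarily steep, which could ruin later spreading. We overcome this with random coordinates that are transverse to all affine subspaces at once.

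We use two more standard results.

- **Assouad's theorem [2].** For $0<\alpha<1$, there are $M$ and $J_0:\mathbb R^N\to\mathbb R^M$ with $|J_0u-J_0v|\asymp|u-v|^\alpha$.
- **The Lovász local lemma [1].** Suppose that finitely many events have probability at most $\pi$, and that each is mutually independent of all but $\Delta$ of the others. If $3\pi(\Delta+1)\le1$, they can all be avoided.

Section 2 formulates the problem. Section 3 contains the lower and upper bounds, and Section 4 compares architectures. Auxiliary propositions are proved in Appendix A.

## 2 An overview of the perfect embedding assumption

### 2.1 Problem formulation

Let $\mathcal P\subset\mathbb R^p$ be compact with nonempty interior, let $\mathcal T$ be a compact time interval, and put $d=p+1$. Given a Lipschitz parameter-to-solution map $\mathcal G$ and a POD matrix $\mathbf V$ with $N$ columns, set
$$\mathcal Q=\mathbf V^T\mathcal G:\mathcal P\times\mathcal T\to\mathbb R^N,\qquad \mathcal S_N=\mathcal Q(\mathcal P\times\mathcal T).$$
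The map $\mathcal Q$ is Lipschitz, so $\mathcal S_N$ has upper box dimension at most $d$. We do not assume that $\mathcal Q$ is injective.

For noninteger $s$, the class $C^s$ consists of the maps whose derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$. We use the maximum norm $|\cdot|$ throughout, and $B(x,\ell)$ denotes an open ball in this norm. We write $a\asymp b$ if $ca\le b\le Ca$.

**Definition 1.** A compact set $K\subset\mathbb R^N$ has a *perfect embedding of type $(n,s)$* if there are a continuous map $\Psi':\mathbb R^N\to\mathbb R^n$ and a $C^s$ map $\Psi:\mathbb R^n\to\mathbb R^N$ such that $\Psi(\Psi'(u))=u$ on $K$.

By Tietze's theorem, it suffices to define $\Psi'$ on $K$. The case $n\ge N$ is trivial.

### 2.2 The regularity of the encoder

In [3] the encoder is also assumed twice differentiable. Under that requirement no compression can be guaranteed. Suppose that $K$ contains $N$ segments leaving a point $u$ in independent directions $v_i$. If $\Psi'$ is Lipschitz and $\Psi$ is $C^1$, then
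$$\tau v_i=D\Psi(\Psi'(u))\,[\Psi'(u+\tau v_i)-\Psi'(u)]+o(\tau)\qquad(\tau\downarrow0).$$
Hence every $v_i$ is in the range of $D\Psi(\Psi'(u))$, and $n\ge N$. Such a star can even be traced by a $C^\infty$ curve. We therefore allow continuous encoders, as in the nonlinear Kolmogorov width of [3, Definition 2].

## 3 Main results

### 3.1 Lower bound for the latent dimension

For an integer $b\ge1$, let $\Gamma_b$ be the union of the $d$-dimensional faces of the unit grid in $[0,b]^N$. We need a combinatorial waist inequality, which goes back to Gromov [8]; see also [9, Section 2.2].

**Proposition 1.** *Let $1\le d<N$. Every continuous map $\Gamma_b\to\mathbb R^d$ has a fibre containing at least $c(N)\,b^{N-d}$ points at mutual distance at least $1$.*

**Theorem 3.1.** *For each $N>d$ there is a Lipschitz map $\mathcal Q_*:\mathcal P\times\mathcal T\to\mathbb R^N$ with the following property. If its image has a perfect embedding of type $(n,s)$, with $n<N$ and $s>1$, then $s\le s_*$.*

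*Proof.* We construct $\mathcal Q_*$ on $[0,1]^d$ with zero boundary values. It can then be rescaled into $\mathcal P\times\mathcal T$ and extended by zero.

*Step 1: the example.* For $i\ge1$, let $b_i=2^{i^2}$ and $\delta_i=2^{-i}b_i^{-N/d}$. The set $\delta_i\Gamma_{b_i}$ is a union of $V_i=\binom Nd(b_i+1)^{N-d}$ coordinate $d$-cubes of side $b_i\delta_i$, all within $b_i\delta_i$ of the origin.

Choose nonoverlapping cubes of side $2^{-i}$ in $[0,1]^d$. Divide the $i$-th into $\lceil V_i^{1/d}\rceil^d$ equal subcubes, whose side is then comparable to $b_i\delta_i$. Assign a subcube to each of the $V_i$ coordinate cubes. Map its middle third affinely onto that coordinate cube, and cut the affine map off to zero at the boundary of the subcube. Extending by zero gives a Lipschitz map $G_0$. It vanishes on $\partial[0,1]^d$, and its image contains every $\delta_i\Gamma_{b_i}$.

Let $\mathcal C\subset[0,1]$ be a nowhere dense compact set of measure $1/2$ containing $0$ and $1$. Put
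$$\omega(x)=2\operatorname{meas}(\mathcal C\cap[0,x]),\qquad G(x)=G_0(\omega(x_1),\dots,\omega(x_d)).$$
Then $G$ is Lipschitz, vanishes on the boundary, and is locally constant on the dense open set $O=([0,1]\setminus\mathcal C)^d$. Moreover, $G(\mathcal C^d)=G_0([0,1]^d)$.

Write $O$ as a union of nonoverlapping closed dyadic cubes. On each such cube $a+\eta[0,1]^d$, add the copy $\eta G((\cdot-a)/\eta)$ to $G$. Repeat this operation inside every copy, indefinitely. At almost every point at most one summand has nonzero derivative, so the Lipschitz constant never increases. The cubes of generation $j$ have side at most $2^{-j}$, so the sums converge uniformly to a Lipschitz map $\mathcal Q_*$.

The union of the cubes of each generation is dense. Thus every nonempty open set contains a cube of some generation. Earlier summands are constant on that cube, and later ones vanish on its copy of $\mathcal C^d$. This proves:

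> $(*)$ The image under $\mathcal Q_*$ of every nonempty relatively open subset of $[0,1]^d$ contains, for some $\eta>0$, a translate of each $\eta\delta_i\Gamma_{b_i}$.

*Step 2: a normal form for the decoder.* Put $\phi=\Psi'\circ\mathcal Q_*$ and $E=\phi([0,1]^d)$, so that $\Psi\circ\phi=\mathcal Q_*$. Let $r$ be the largest rank of $D\Psi$ on $E$, attained at $z_0$.

After permuting the coordinates of $\mathbb R^N$, the first $r$ components of $\Psi$ have independent differentials at $z_0$. Complete them to a $C^s$ chart $(x,y)\in\mathbb R^r\times\mathbb R^{n-r}$. Let $\Omega$ be an open coordinate cube about $z_0$ whose closure lies in the chart. There
$$\Psi(x,y)=(x,g(x,y)),$$
and maximality of $r$ gives $\partial_yg=0$ on $E\cap\Omega$.

Let $\Pi$ be an $\ell$-dimensional slice of $\Omega$, obtained by fixing $x$ and possibly some components of $y$. The derivative of $\Psi|_\Pi$ vanishes on $E\cap\Pi$. By Yomdin's theorem, uniformly in $\Pi$,
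$$\Psi(E\cap\Pi)\ \text{ is covered by }\ C\delta^{-\ell/s}\ \text{ balls of radius }\delta.\tag{2}$$
This is trivially true also for $\ell=0$. Let $K_0=\mathcal Q_*(\phi^{-1}(\Omega))$, to which $(*)$ applies.

*Step 3: large rank.* The set $K_0$ contains a coordinate cube of dimension $d'=\min\{d,N-r\}$ on which the first $r$ coordinates are constant. This cube lies in $\Psi(E\cap\Pi)$ for one slice of dimension $n-r$. By (2),
$$d'\le(n-r)/s<N-r.$$
Therefore $d'=d$, and
$$sd\le n-r.\tag{3}$$
In particular $n>d$. If $r\ge d$, then $s\le(n-d)/d\le s_*$.

*Step 4: small rank.* Suppose that $r<d$. On a translate of $\eta\delta_i\Gamma_{b_i}$ in $K_0$, apply Proposition 1 to the first $d$ chart coordinates of $\Psi'$. We obtain $cb_i^{N-d}$ points, separated by $\eta\delta_i$, whose codes lie in one slice of dimension $n-d$. By (2),
$$b_i^{N-d}\le C(\eta\delta_i)^{-(n-d)/s}=b_i^{\,N(n-d)/(sd)+o(1)}.$$
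Letting $i\to\infty$ gives $s\le s_*$. ∎

**Remark 1.** The example can be realized by a full order model of the form used in [3]. Take $\mathbf u=\mathbf V(\mathcal Q_*+\mathbf c)$, where the constant $\mathbf c$ keeps $\mathbf u$ away from zero. Use the bounded source $\mathbf f=\partial_t\mathbf u+\mathbf A\mathbf u$ and the corresponding initial value. Once the snapshots span the range of $\mathbf V$, POD returns $\mathcal Q_*+\mathbf c$ up to an orthogonal transformation.

### 3.2 Upper bound for the latent dimension

**Theorem 3.2.** *Let $K\subset\mathbb R^N$ be compact, of upper box dimension at most $D>0$. Let $k=\lfloor D\rfloor$ and $2k+1\le n\le N$. For every*
$$0<\sigma<\frac{N(n-k)}{D(N-k)}$$
*there is a continuous map $\Psi':K\to\mathbb R^n$ such that*
$$|u-v|\le C\,|\Psi'(u)-\Psi'(v)|^\sigma\qquad(u,v\in K).\tag{4}$$
*Consequently, if $\mathcal Q$ is Lipschitz, $2d+1\le n<N$ and $1\le s<s_*$, then $\mathcal S_N$ has a perfect embedding of type $(n,s)$.*

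We first prepare the tools. Rescale so that $\operatorname{diam}K\le1$. Choose $D'>D$, $\alpha\in(0,1)$ and $\varepsilon>0$, close enough to $D$, $1$ and $0$ respectively, so that
$$\frac D\alpha<k+1,\qquad \sigma D'\gamma<1,\qquad\text{where }\ \gamma=\frac\alpha N+\frac{1+\varepsilon}{n-k}\Big(1-\frac{\alpha n}N\Big).\tag{5}$$
This is possible because $\gamma\to(N-k)/(N(n-k))$. Constants may depend on $K$ and on these choices. They never depend on the scales, or on the Hölder constants of the maps being refined.

**Cells of equal mass.** We measure size by a weight that gives more room to the crowded parts of $K$, in the manner of David and Semmes [4].

**Proposition 2.** *There are $\beta>0$ and a measure $\nu$ on $\mathbb R^N$ with positive density such that $w(x,\ell)=\nu(B(x,\ell))$ satisfies*
$$c\,(\ell/\ell')^N\le\frac{w(x,\ell)}{w(x,\ell')}\le C\,(\ell/\ell')^\beta\qquad(x\in\mathbb R^N,\ 0<\ell\le\ell'),\tag{6}$$
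*and $\ell^{D'}\le w(x,\ell)\le C$ for $x\in K$ and $\ell\le1$.*

For $u,v\in K$, put
$$\rho(u,v)=\max\{w(u,|u-v|),\,w(v,|u-v|)\}\ge|u-v|^{D'}.$$
By (6), $\nu$ is doubling. Hence the two terms in the maximum are comparable, and
$$\rho(u,v)\le C\max\{\rho(u,u'),\rho(u',v)\}.$$

For $0<m\le1$ and $x\in K$, define $\delta_m(x)\le1$ by $w(x,\delta_m(x))=m$. Vitali's covering lemma gives a finite set $X_m\subset K$ such that the balls $B(x,\delta_m(x))$, $x\in X_m$, are disjoint and their fivefold dilates cover $K$. Then
$$\#\{x\in X_m:\rho(x,u)\le t\}\le Ct/m\qquad(u\in K,\ t\ge m).\tag{7}$$
Indeed, for each such $x$, doubling shows that $B(u,|x-u|+\delta_m(x))$ has mass at most $Ct$. The largest of these balls contains all the corresponding disjoint balls of mass $m$.

We use the masses $t_j=2^{-j^3}$, $j\ge0$. The next proposition is the key to the dependence on $N$. It places no restriction on the norm of the affine map $A$.

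**Proposition 3 (transverse coordinates).** *There are maps $J:K\to\mathbb R^M$ and $F:K\to\mathbb R^n$ with the following properties.*

*(a) $|Ju-Jv|\asymp|u-v|^\alpha$ and $|Fu-Fv|\le C\rho(u,v)^{\alpha/N}$.*

*(b) For each $S\ge1$ there is a constant $C_S$ such that the following holds for all $j$, with $t=t_j$ and $m=t_{j+1}$. If $E\subset K$ has $\rho$-diameter at most $St$ and $A:\mathbb R^M\to\mathbb R^n$ is affine, then*
$$\{u\in E:|Fu-A(Ju)|\le Sm^{\alpha/N}\}$$
*meets at most $C_S(j+1)^3(t/m)^{1-\alpha n/N}$ of the balls $B(x,S\delta_m(x))$, $x\in X_m$.*

Write $[y]=\min\{1,\max\{0,y\}\}$. For $x\in X_m$, set
$$\chi_x(u)=\Big[\,2-\frac{|Ju-Jx|}{C_1\delta_m(x)^\alpha}\Big],$$
with $C_1$ large enough that $\chi_x=1$ on $K\cap B(x,5\delta_m(x))$. Thus $\max_x\chi_x=1$ on $K$. We call the sets $\{\chi_x>0\}$ the *cells of level $m$*.

By (a), each cell lies in a ball $B(x,C\delta_m(x))$. Fix $C_0$ such that $K$ has $\rho$-diameter at most $C_0$, and every cell of level $m$ has $\rho$-diameter at most $C_0m$. By (7), a set of $\rho$-diameter at most $C_0m$ meets at most $C$ cells of level $m$.

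**Piecewise affine corrections.** We say that $g$ is *$P$-affine in $f$ on $E$* if there is a list of at most $P$ affine maps such that, at each $u\in E$, one of them sends $f(u)$ to $g(u)$. The lengths of such lists multiply under composition and under forming tuples.

A formula involving boundedly many affine operations, maxima and minima is $C$-affine in its arguments, whatever the size of its coefficients. For example, $\chi_x$ is $C$-affine in $J$.

**Proposition 4.** *Let $\psi_a:K\to[0,1]$ be a finite ordered family of $\alpha$-Hölder functions with $\max_a\psi_a=1$. There are $\theta_a\in(0,1)$ and $\eta>0$ such that*
$$\varphi_a=\max_{a'\le a}\Big[\frac{\psi_{a'}-\theta_{a'}}\eta\Big]-\max_{a'<a}\Big[\frac{\psi_{a'}-\theta_{a'}}\eta\Big]\tag{8}$$
*is a partition of unity, an empty maximum being zero. Moreover, $\varphi_a>0$ implies $\psi_a>0$, and at most $k+1$ of the $\varphi_a$ are nonzero at any point.*

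If only boundedly many $\psi_a$ are not identically zero on a set $E$, then (8) is $C$-affine in those functions on $E$. The last tool is a local version of the Gromov–Guth construction that keeps track of this property.

**Proposition 5 (separation).** *Let $f:K\to\mathbb R^n$ be $\alpha$-Hölder. Suppose that the preimage of each cube of side $h$ meets at most $W\ge1$ cells of level $m$. Put*
$$r'=c\,h\,W^{-(1+\varepsilon)/(n-k)},$$
*for a suitable constant $c\le1$. There is an $\alpha$-Hölder map $f'$ with $|f'-f|\le4h$ such that, whenever $E$ is the $f'$-preimage of a cube of side $r'$:*

- *$E$ has $\rho$-diameter at most $C_0m$;*
- *$f'$ is $C$-affine in $(J,f)$ on $E$.*

*Proof of Theorem 3.2.* We construct $\alpha$-Hölder maps $f_j:K\to\mathbb R^n$ and numbers $r_j,P_j$ with the following property.

> $(H_j)$ If $E$ is the $f_j$-preimage of a closed cube of side $r_j$, then $E$ has $\rho$-diameter at most $C_0t_j$, and $f_j$ is $P_j$-affine in $J$ on $E$.

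Start with $f_0=0$ and $r_0=P_0=1$. Given $(H_j)$, write $r=r_j$, $t=t_j$ and $m=t_{j+1}$.

*Step 1: spreading.* Apply Proposition 4 to $(\chi_x)_{x\in X_m}$, and let $\widetilde F=\sum_x\varphi_xF(x)$. This map is $\alpha$-Hölder, and $|\widetilde F-F|\le Cm^{\alpha/N}$. Let $Z:\mathbb R^n\to\mathbb R^n$ apply $\operatorname{dist}(\cdot,\mathbb Z)$ to each coordinate. Define
$$f=f_j+\frac r{100}\,Z\big(t^{-\alpha/N}\widetilde F\big),\qquad h=\frac r{100}\Big(\frac mt\Big)^{\alpha/N}.\tag{9}$$

Let $E$ be the $f$-preimage of a cube of side $h$, centred at $y_0$. The map $f_j$ varies by less than $r$ on $E$, so both conclusions of $(H_j)$ hold there. By Proposition 3(a), $t^{-\alpha/N}\widetilde F$ has bounded oscillation on $E$. Therefore only boundedly many affine branches of $Z$ occur. The linear part of each branch is diagonal with entries $\pm1$.

Fix a branch of $Z$ and one of the $P_j$ affine expressions for $f_j$. Solving $|f(u)-y_0|\le h$ for $\widetilde F(u)$ gives
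$$|\widetilde F(u)-A(Ju)|\le m^{\alpha/N}$$
for an affine map $A$. Thus $E$ is covered by $CP_j$ sets of the kind in Proposition 3(b), with $S$ independent of $j$. The number of cells of level $m$ meeting $E$ is consequently at most
$$W=CP_j(j+1)^3(t/m)^{1-\alpha n/N}.\tag{10}$$

*Step 2: separation.* Apply Proposition 5 to $f$, and set $f_{j+1}=f'$ and $r_{j+1}=r'$. Then
$$r_{j+1}\le r_j/100,\qquad |f_{j+1}-f_j|\le r_j/20.\tag{11}$$

Let $E$ now be the $f_{j+1}$-preimage of a cube of side $r_{j+1}$. Its $\rho$-diameter is at most $C_0m$, so it meets boundedly many cells. Hence $\widetilde F$ is $C$-affine in $J$ on $E$, and again only boundedly many branches of $Z$ occur. By (11), $f_j$ varies by less than $r_j$ on $E$, so it is $P_j$-affine in $J$ there.

Formula (9) and Proposition 5 now show that $f_{j+1}$ is $CP_j$-affine in $J$ on $E$. This proves $(H_{j+1})$, with $P_{j+1}=CP_j$.

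*Step 3: the limit.* Since $P_j=C^j$, formulas (9) and (10) give
$$\log_2\frac{r_j}{r_{j+1}}=\gamma\big((j+1)^3-j^3\big)+O(j+1),$$
and hence $r_j=2^{-\gamma j^3+O(j^2)}$. By (11), the maps $f_j$ converge uniformly to a continuous map $\Psi'$ with $|\Psi'-f_j|\le r_j/10$. Therefore
$$|\Psi'(u)-\Psi'(v)|\le r_j/2\quad\Longrightarrow\quad|u-v|^{D'}\le\rho(u,v)\le C_02^{-j^3}.$$

In particular, $\Psi'$ is injective. By (5), $2^{-j^3}\le Cr_{j+1}^{\sigma D'}$. This proves (4) whenever $r_{j+1}/2<|\Psi'(u)-\Psi'(v)|\le r_j/2$ for some $j$. When the latent distance exceeds $1/2$, (4) is immediate.

For the last assertion, take $K=\mathcal S_N$, $D=k=d$ and $s<\sigma<s_*$. Whitney's theorem extends $(\Psi')^{-1}$ to the required decoder. ∎

### 3.3 The minimal latent dimension

Let $n_{\min}$ be the least $n$ for which the image of every Lipschitz map $\mathcal Q:\mathcal P\times\mathcal T\to\mathbb R^N$ has a perfect embedding of type $(n,s)$.

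**Theorem 3.3.** *Let $N\ge2d+1$, $s>1$ and $n_0=(s+1)d-sd^2/N$. If $n_0$ is not an integer, then*
$$n_{\min}=\min\big\{N,\ \max\{2d+1,\lceil n_0\rceil\}\big\}.$$
*In particular, $n_{\min}=(s+1)(p+1)$ for every integer $s\ge2$ and every $N>s(p+1)^2$.*

*Proof.* The inequalities $s<s_*$ and $s>s_*$ are equivalent to $n>n_0$ and $n<n_0$, respectively. Theorems 3.1 and 3.2 therefore settle the range $2d+1\le n<N$, and $n\ge N$ is trivial.

The $d$-skeleton of the $(2d+2)$-simplex embeds linearly in $\mathbb R^{2d+1}$. By the van Kampen–Flores theorem [14], it has no topological embedding in $\mathbb R^{2d}$. The cutoff construction in the proof of Theorem 3.1 places it inside a Lipschitz image. This excludes $n\le2d$.

For an integer $s\ge2$ and $N>sd^2$, we have $(s+1)d-1<n_0<(s+1)d$. The last assertion follows because $2d+1\le(s+1)d\le sd^2+1\le N$. ∎

## 4 Comparative analysis with related strategies

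### 4.1 Models without an encoder

At the online stage, only the factorization $\mathcal Q=\Psi\circ\phi$ is used. An encoder imposes the extra condition that inputs with the same solution receive the same code. We can measure the cost of that condition exactly.

**Theorem 4.1.** *Let $2d+1\le n<N$. If $1\le s<n/d$, there is one continuous map $\phi:\mathcal P\times\mathcal T\to\mathbb R^n$ such that every Lipschitz $\mathcal Q$ equals $\Psi\circ\phi$ for some $\Psi\in C^s$. If $s>n/d$, the map $\mathcal Q_*$ has no such factorization, for any continuous $\phi$.*

*Proof.* Regard $\mathcal P\times\mathcal T$ as a subset of $\mathbb R^n$. Theorem 3.2, with ambient dimension $n$ and $s<\sigma<n/d$, gives a continuous map $\phi$ satisfying (4). Whitney's theorem then applies to $\mathcal Q\circ\phi^{-1}$, as in [10].

Conversely, Steps 2 and 3 of the proof of Theorem 3.1 use only the continuity of $\phi$ and the identity $\Psi\circ\phi=\mathcal Q_*$. Thus (3) gives $s\le n/d$. ∎

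Requiring an encoder therefore lowers the critical regularity by $(N-n)/(N-d)$. This loss increases to one full derivative as $N\to\infty$.

### 4.2 POD-DL-ROMs and POD+DNNs

The comparison with a plain network for the POD coefficients in [3, Section 4.1] favours POD-DL-ROMs when $n/(s-1)<d$. For $\mathcal Q_*$, every exact autoencoder with $n<N$ and $s>1$ has $n/s>d$. The conditional estimate of [3] is unaffected, but its favourable regime requires information beyond Lipschitz continuity, even if the encoder is allowed to be rough.

For example, the one-dimensional initial boundary value problem in [3] uses $p=1$, $n=5$ and $N=20$. For these dimensions, the threshold over all Lipschitz problems is $s_*=5/3$. Guaranteeing a $C^4$ decoder requires $n=10$. Particular problems may admit smoother decoders.

## Conclusions

Formula (1) gives the critical decoder regularity for Lipschitz problems whenever $2p+3\le n<N$. It determines the minimal latent dimension for a prescribed smoothness, apart from borderline cases, and it quantifies the cost of requiring an encoder.

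We have not decided the endpoint $s=s_*$. Our constants depend on $N$, and we prove no quantitative modulus of continuity for the encoder. Such a modulus would be needed to deduce a size estimate for the reduced network.

## Appendix A. Additional proofs

### A.1 Proof of Proposition 1

We follow Gromov's filling argument [8], in the form presented in [5]. Use cochains modulo $2$ on the full grid in $[0,b]^N$. Write $\mathrm d$ for the coboundary and $\|z\|$ for the size of the support.

First, every cocycle $z$ of positive degree equals $\mathrm dy$ for some $y$ with $\|y\|\le Nb\|z\|$. We argue by induction on $N$, the case $N=0$ being vacuous. Choose a grid slice $\{x_1=c\}$ containing at most $\|z\|/(b+1)$ faces of the support, and let $\pi$ be the projection onto it. Summing $z$ over the prism between a face and its projection defines a cochain $y_1$ with
$$z=\mathrm dy_1+\pi^*(z|_{\{x_1=c\}}),\qquad\|y_1\|\le b\|z\|.$$
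Fill the restriction by induction and pull the filling back. This contributes at most $(N-1)b\|z\|$, which proves the claim.

Given $f:\Gamma_b\to\mathbb R^d$, let $W$ be the largest number of closed $d$-faces whose images have a common point. By compactness, every sufficiently small set meets at most $W$ of these images. Extend $f$ to the full cube and replace it by a close generic piecewise linear map. Take a fine triangulation of $S^d=\mathbb R^d\cup\{\infty\}$ in general position. Each simplex still meets the images of at most $W$ faces of dimension $d$, and hence of at most $CW$ faces of each lower dimension.

Intersection numbers assign to each $i$-simplex $\tau$ a $(d-i)$-cochain $I\tau$, with
$$\mathrm dI\tau=I\partial\tau,\qquad\|I\tau\|\le CW,\qquad\sum_{\dim\tau=d}I\tau=\mathbf 1.$$
For $i=0,\dots,d-1$ in turn, the cochain $I\tau+H\partial\tau$ is a cocycle of positive degree. Use the filling bound to choose $H\tau$ with
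$$\mathrm dH\tau=I\tau+H\partial\tau,\qquad\|H\tau\|\le Cb^{i+1}W.$$

For the $d$-simplices, the cochains $I\tau+H\partial\tau$ are $0$-cocycles, hence constant. They sum to $\mathbf 1$, so one of them equals $\mathbf 1$. Thus $(b+1)^N\le Cb^dW$.

Some fibre of the original map therefore meets $cb^{N-d}$ faces. A unit ball meets boundedly many faces, so a maximal $1$-separated subset of this fibre has the required size. ∎

### A.2 Proof of Proposition 2

Choose $0<\beta<1$ with $D+2\beta\le D'$. For $l\ge0$, let $Y_l$ be a smallest $2^{-l}$-net of $K$. Then $\sum_l2^{-l(D+\beta)}\#Y_l<\infty$. Give $\nu$ the density
$$y\longmapsto\sum_{l\ge0}2^{-l(D+\beta)}\sum_{z\in Y_l}|y-z|^{\beta-N}.$$
Uniformly in $x,z,\ell$,
$$\int_{B(x,\ell)}|y-z|^{\beta-N}\,dy\asymp\ell^N(\ell+|x-z|)^{\beta-N}.$$

The right side divided by $\ell^N$ is nonincreasing in $\ell$. Divided by $\ell^\beta$, it is nondecreasing and at most $1$. Summation gives (6) and the upper bound on $w$.

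For $x\in K$ and $\ell\le1$, keep one term with $2^{-l}\le\ell<2^{1-l}$ and $|x-z|\le2^{-l}$. This gives $w(x,\ell)\ge c\ell^{D+2\beta}$. Multiplying $\nu$ by a constant completes the proof. ∎

### A.3 Proof of Proposition 3

Let $J_0$ be given by Assouad's theorem. Put $\zeta(y)=[\,2-2|y|\,]$, which equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. For $l\ge0$ and $z\in2^{-l}\mathbb Z^N$, take independent vectors $(\xi_{l,z},\xi'_{l,z})$, uniform in $[-1,1]^{M+n}$. Define
$$Ju=J_0u+c_0\sum_{l,z}2^{-l\alpha}\zeta(2^l(u-z))\,\xi_{l,z},$$
$$Fu=\sum_{l,z}w(z,2^{-l})^{\alpha/N}\zeta(2^l(u-z))\,\xi'_{l,z}.$$

*Part (a).* Let $\ell=|u-v|$. At each level, boundedly many terms are nonzero at $u$ or $v$. By (6), level $l$ contributes to $|Fu-Fv|$ at most
$$C\rho(u,v)^{\alpha/N}\begin{cases}(2^l\ell)^{1-\alpha},&2^l\ell\le1,\\(2^l\ell)^{-\alpha\beta/N},&2^l\ell>1.\end{cases}$$
Both series are geometric. Similarly, the random part of $J$ has increments at most $Cc_0\ell^\alpha$. For small $c_0$, part (a) holds for every outcome, with deterministic constants.

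*Part (b): reduction to finitely many cases.* Fix an integer $S$, on which constants may now depend, and fix $j$. For $x\in X_m$, let
$$R_x=[-\delta_m(x)^\alpha,\delta_m(x)^\alpha]^M\times[-m^{\alpha/N},m^{\alpha/N}]^n.$$
If the ball centred at $x$ is counted in (b), then (a) gives
$$(Jx,Fx)\in\Sigma+CR_x,\tag{12}$$
where $\Sigma$ is the graph of $A$, an affine subspace of codimension $n$. If $x_0$ is one of the counted centres, all of them belong to
$$X=\{x\in X_m:\rho(x,x_0)\le Ct\}.$$

The values of $(J,F)$ lie in a fixed bounded set. By (6), all sides of the boxes $R_x$ are at least $cm^C$. The affine subspaces of codimension $n$ that meet a fixed closed ball form a compact finite-dimensional family. After enlarging $C$ in (12), we may therefore restrict $\Sigma$ to a deterministic net with at most $Cm^{-C}$ elements. There are also at most $C/m$ choices of $x_0$.

Fix $\Sigma$ and $x_0$, and let $\mathcal E_x$ be the event (12).

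*A conditional estimate.* Let $\delta_m(x)\le\ell\le1$. Choose $l$ with $\ell/4<2^{-l}\le\ell/2$, and $z\in2^{-l}\mathbb Z^N$ with $|x-z|\le2^{-l-1}$. The corresponding bump equals $1$ at $x$ and vanishes at all points at distance at least $\ell$ from $x$.

Condition on all the other random vectors. Then $(Jx,Fx)$ is uniform in a box whose first $M$ sides are comparable to $\ell^\alpha$, and whose last $n$ sides are comparable to $w(x,\ell)^{\alpha/N}$. Rescale this box to the unit cube. By the lower bound in (6), the rescaled $R_x$ has diameter at most
$$C\max\Big\{\Big(\frac{\delta_m(x)}\ell\Big)^\alpha,\Big(\frac m{w(x,\ell)}\Big)^{\alpha/N}\Big\}\le C\Big(\frac m{w(x,\ell)}\Big)^{\alpha/N}.$$
The rescaled $\Sigma$ still has codimension $n$. Hence the conditional probability of $\mathcal E_x$ is at most
$$C\big(m/w(x,\ell)\big)^{\alpha n/N}.\tag{13}$$

*Moments.* We use the moment method associated with local nondeterminism [15]. Put
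$$\mathcal N=\sum_{x\in X}\mathbf 1_{\mathcal E_x},\qquad Y=(t/m)^{1-\alpha n/N}\ge1.$$
By (7) and (13) with $\ell=1$, we have $\mathbb E\mathcal N\le CY$.

Given $x_1,\dots,x_i\in X$ and another point $x\in X$, take $\ell=\min_a|x-x_a|$. Disjointness of the balls gives $\ell\ge\delta_m(x)$. The selected random vector affects none of the events $\mathcal E_{x_a}$. Therefore
$$\mathbb P\Big(\mathcal E_x\cap\bigcap_a\mathcal E_{x_a}\Big)\le C\,\mathbb P\Big(\bigcap_a\mathcal E_{x_a}\Big)\sum_a\Big(\frac m{\rho(x,x_a)}\Big)^{\alpha n/N}.$$

Here $m\le\rho(x,x_a)\le Ct$. Group the points $x$ into dyadic ranges of $\rho(x,x_a)$. By (7) and $\alpha n<N$, the sum over $x$ and $a$ is at most $CiY$. Repeated points $x=x_a$ add at most $i\le iY$. Induction gives
$$\mathbb E\mathcal N^T\le(CTY)^T,\qquad\text{and so}\qquad\mathbb P(\mathcal N>2CTY)\le2^{-T}.$$

Take $T$ to be a sufficiently large integer multiple of $(j+1)^3=\log_2(1/m)$. The failure probabilities are then summable over $\Sigma$, $x_0$ and $j$. By the Borel–Cantelli lemma, almost surely (b) holds for all large $j$. Increasing $C_S$ covers the remaining values of $j$. Finally, choose an outcome for which this holds for every integer $S$. ∎

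### A.4 Proof of Proposition 4

For any $k+1$ distinct indices, the image of $K$ under $(\psi_{a_0},\dots,\psi_{a_k})$ has upper box dimension at most $D/\alpha<k+1$. It is therefore Lebesgue null. Choose thresholds $\theta_a\in(0,1)$ so that no point satisfies $k+1$ of the equations $\psi_a=\theta_a$.

By compactness, for small $\eta$ no point satisfies $k+1$ of the inequalities $|\psi_a-\theta_a|\le\eta$. We also require $\theta_a+\eta\le1$ for all $a$.

At each point, at least one of the numbers $[(\psi_a-\theta_a)/\eta]$ equals $1$, and at most $k$ lie strictly between $0$ and $1$. Their running maximum thus rises from $0$ to $1$ in at most $k+1$ jumps. A jump at $a$ requires $\psi_a>0$. These jumps are the numbers (8). ∎

### A.5 Proof of Proposition 5

*A rounding operation.* Given $f$ and $h$, consider the finitely many indices $a=(x_a,z_a)\in X_m\times\mathbb Z^n$ for which
$$\psi_a=\min\{\chi_{x_a},\,\zeta(f/h-z_a)\}$$
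is not identically zero. Here $\zeta$ is as in A.3, now on $\mathbb R^n$. We have $\max_a\psi_a=1$, so Proposition 4 gives a partition of unity $(\varphi_a)$. For any vectors $\xi_a\in[0,1]^n$, the map
$$g=h\sum_a\varphi_a\,(z_a+\xi_a)\tag{14}$$
is $\alpha$-Hölder and satisfies $|g-f|\le2h$.

Call the sets $\tau(u)=\{a:\varphi_a(u)>0\}$ *simplices*. They do not depend on the $\xi_a$. Each has at most $k+1$ elements, whose lattice points are within distance $1$ of one another. Since a cell meets boundedly many cells, each index belongs to at most $C$ simplices.

*First rounding.* At the cost of changing $c$, we may assume that $W$ exceeds any fixed constant. Put
$$\lambda=W^{(1+\varepsilon)/(n-k)},\qquad h'=h/\lambda,$$
and choose the $\xi_a$ independently and uniformly.

For $z\in\mathbb Z^n$, let $Q_z=h'(z+[-1,1]^n)$. Say that a simplex *hits* $Q_z$ if the convex hull of its points $h(z_a+\xi_a)$ meets $Q_z$. This requires $|hz_a-h'z|\le3h$ for all its indices. By hypothesis, each lattice point carries at most $2^nW$ indices. Hence there are at most $CW$ candidate simplices.

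Each candidate hits $Q_z$ with probability at most $C\lambda^{k-n}$. To see this, replace its barycentric coordinates by a $\lambda^{-1}$-net of size $C\lambda^k$. Each vector of the net has an entry at least $1/(k+1)$. Conditioning on the other vertices, the corresponding point lies within $Ch'$ of $h'z$ with probability at most $C\lambda^{-n}$.

Disjoint simplices use independent vectors. The event that some $T$ pairwise disjoint simplices all hit $Q_z$ therefore has probability at most
$$(CW\lambda^{k-n})^T=(CW^{-\varepsilon})^T.$$
This event shares variables with at most $C\lambda^n\le CW^{n(1+\varepsilon)}$ of the others, and only finitely many cubes have candidates. Fix $T$ with $\varepsilon T>n(1+\varepsilon)$. For large $W$, the local lemma gives a choice of the $\xi_a$ avoiding all these events. Let $g$ be the resulting map.

A maximal disjoint family of simplices hitting $Q_z$ contains fewer than $(k+1)T$ indices. It meets $\tau(u)$ for every $u\in g^{-1}(Q_z)$. Hence $g^{-1}(Q_z)$ is covered by $(k+1)T$ cells, and so meets at most $L$ cells, where $L$ is a constant.

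*Second rounding.* Apply (14) to $g$ with mesh $h'$, and call the result $f'$. Each lattice point now carries at most $L$ indices. Give them distinct labels in $\{1,\dots,L\}$. Let $\xi_a$ depend only on the label and on $z_a$ modulo $8$, through a fixed generic table.

Distinct indices whose lattice points are within distance $7$ use different entries of the table. Since $2k+2\le n+1$, genericity makes any $2k+2$ or fewer such mutually close points $z_a+\xi_a$ affinely independent. There are only finitely many configurations up to translation. Thus, for a constant $\kappa\in(0,1)$, any two disjoint subsets of such a configuration have convex hulls at distance greater than $\kappa$.

Set $r'=\kappa h'$. If $|f'(u)-f'(v)|\le r'$, then $|g(u)-g(v)|\le5h'$. All lattice points of $\tau(u)\cup\tau(v)$ are consequently within distance $7$ of one another. By the choice of $\kappa$, the two simplices share an index. So $u$ and $v$ lie in a common cell, and $\rho(u,v)\le C_0m$. Also,
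$$|f'-f|\le2h+2h'\le4h.$$

Finally, let $E$ be the $f'$-preimage of a cube of side $r'$. It meets boundedly many cells. On $E$, the map $g$ varies by at most $5h'$ and $f$ by at most $9h$. In each rounding, therefore, only boundedly many $\psi_a$ are not identically zero on $E$. By (8) and (14), $g$ is $C$-affine in $(J,f)$ on $E$, and $f'$ is $C$-affine in $(J,g)$ on $E$. Composing these lists proves the last assertion. ∎
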